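# Rate-Optimal Coarsening for Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent who misperceives her signals can gain from being told less. We ask how much. States and signals are finite, signals are conditionally i.i.d., and a designer who knows the true and perceived signal distributions commits to a known garbling. Performance is the exponential rate at which the agent's loss vanishes in the hardest decision problem. With one report on the whole sample, the best rate is the smaller of the correctly specified rate and the least Kullback-Leibler divergence of one state's perceived distribution from another state's true distribution. With a report on each block of signals, a finite-dimensional formula gives the best rate in the limit of long blocks. This rate equals the correctly specified rate when all perceived distributions are far from all true ones, but falls short for some arbitrarily small biases. For a compact set of agents, one public report either attains the rate of the slowest member or cannot guarantee any exponential rate.

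## 1 Introduction

### 1.1 Motivation and Overview

People often learn from summaries of data, such as performance reviews or product ratings. For a correctly specified Bayesian, a summary can only destroy value. For an agent with a wrong model, it also changes what she misinterprets. Frick, Iijima, and Ishii (2021, 2024; henceforth FII) rank learning biases by an efficiency index, which measures how fast mistakes vanish as signals accumulate. They observe that merging two signal realizations can raise this index.

This suggests another way to measure a bias: how much harm remains once the data are presented in the best possible way? We answer this question for misspecified Bayesian agents in FII's finite i.i.d. environment. A designer observes the signals and commits to a reporting rule. He knows the agent's model but can neither change it nor mislead her about the rule. As in FII, performance is evaluated under the true signal distribution and across all decision problems.

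The resulting ranking of biases differs sharply from the ranking under raw signals. It also depends on whether the agent receives one final report or a stream of reports.

**Illustrative example: Overconfidence.** An agent's ability is low or high, and each task succeeds with probability $0.4$ or $0.6$, respectively. A correctly specified agent's loss after $T$ tasks vanishes at exponential rate $0.0204$. The table gives the best rates for three agents who overestimate their chances.

| Perceived success probabilities | Raw signals | Periodic reports | Single report |
|---|---|---|---|
| Mild: $(0.45,\,0.6)$ | $0.0114$ | $0.0114$ | $0.0204$ |
| Moderate: $(0.6,\,0.8)$ | $0$ | $0$ | $0$ |
| Severe: $(0.8,\,0.9)$ | $0$ | $0.0204$ | $0.0204$ |

*Single report:* From raw signals, the severely biased agent concludes that her ability is low in both states. Telling her that most tasks succeeded is useless, since she expects this either way. Suppose instead that the designer says "high" when the success frequency exceeds $1/2$ *and is not close to* $0.8$, and says "low" otherwise. Both messages now convince her. The exception costs nothing in rate, because a frequency of $0.8$ is very rare. For the moderately biased agent, the exception would have to cover the typical record of a high-ability worker, and no report works.

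*Periodic reports:* Suppose the designer reports on each block of $k$ tasks, and the agent combines the reports herself. As $k$ grows, the severely biased agent can still be brought arbitrarily close to the correctly specified rate. For the mildly biased agent, no block length and no reporting rule improves on the raw-signal rate.

**Overview.** Section 2 presents the model. Section 3.1 derives the best rate under a single report (Theorem 1). The bias matters only through how closely the agent's picture of one state resembles the truth in another. One deterministic rule attains the bound without reference to the decision problem.

Section 3.2 finds the supremum of FII's index, per signal, over all garblings of blocks of any length (Theorem 2). Section 3.3 draws the consequences. Periodic reports can restore learning unless a perceived distribution equals the true distribution of another state. With long blocks, they remove the entire efficiency loss when all perceived distributions are far from all true ones. They cannot do so for open sets of arbitrarily small biases. With two states, we compute the remaining loss to first order.

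Section 4 considers one public report for a compact set of agents (Theorem 3). If a certain relation among their models has no arbitrarily long chains, all agents can learn as fast as the slowest could with a private report. Otherwise, in some decision problem, the largest loss is at least of order $1/T$.

### 1.2 Related Literature

The closest work is FII (2021, Section 5 and Online Appendix C). It decomposes the effect of a given coarsening and provides an example in which coarsening helps, but does not optimize over coarsenings. Its index extends the large-sample comparisons of Chernoff (1952) and Moscarini and Smith (2002). Boroumand and Guillén i Fàbregas (2022) derive the same exponents for mismatched likelihood ratio tests, along with their dual form and their sensitivity to small errors. Li and Liu (2026) rank biases under sequential sampling and consider two other remedies: rescaling the agent's log-likelihood ratios and fixing her sample size. Our designer leaves her updating rule alone and chooses what she observes.

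Morris and Shin (1997) study when information has positive value under incorrect beliefs. Formally, our designer solves a persuasion problem with heterogeneous priors over states and samples. The idea of exploiting events that the receiver considers more likely than the sender does is familiar from Alonso and Câmara (2016). Levy, Moreno de Barreda, and Razin (2022) show that many signals allow a sender to manipulate a receiver who neglects correlation. Our contribution is to find the optimal learning rates for a benevolent sender. In statistics, Miller and Dunson (2019) coarsen data to protect inference against small, unknown misspecification. Here the misspecification may be large.

The proofs use the method of types and the change of measure behind Stein's lemma (Cover and Thomas, 2006, Chapter 11).

## 2 Setting

The state $\theta$ is drawn from a finite set $\Theta$ with $n\ge2$ elements, according to a full-support prior $p_0$. A ***signal structure*** is a family of pairwise distinct, full-support distributions on a finite set $X$, one for each state. Signals $x^T=(x_1,\dots,x_T)$ are conditionally i.i.d. under the true structure $\mu=(\mu_\theta)$. The agent believes that they are conditionally i.i.d. under the structure $\hat\mu=(\hat\mu_\theta)$.

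A ***report*** on $T$ signals consists of a finite message set $Y$ and a map $G:X^T\to\Delta(Y)$. A deterministic report is a ***coarsening***. Messages that are never sent are discarded. When signals are drawn from $q\in\Delta(X)$, message $y$ has probability
$$G_q(y):=\sum_{x^T}G(y\mid x^T)\prod_{t=1}^Tq(x_t).$$
The agent knows $G$, observes $y$, and forms the posterior $p(\theta\mid y)\propto p_0(\theta)G_{\hat\mu_\theta}(y)$.

A ***decision problem*** is a nonempty finite set of acts $A\subset\mathbb R^\Theta$. The agent chooses an act $a^*(y)$ that is optimal under her posterior. All results hold for any tie-breaking rule. Her objective ***loss*** relative to knowing the state is
$$L(G,\hat\mu,A):=\sum_\theta p_0(\theta)\sum_yG_{\mu_\theta}(y)\Big(\max_{a\in A}a_\theta-a^*_\theta(y)\Big).$$
Let $S_A$ be the partition of $\Theta$ that groups states with the same set of ex-post optimal acts. For a partition $S$, write $S(\theta)$ for the cell containing $\theta$. Call $S$ *non-degenerate* if it has at least two cells.

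Write $\mathrm{KL}(\nu,q):=\sum_x\nu(x)\log\frac{\nu(x)}{q(x)}$ for the Kullback-Leibler divergence. The Chernoff information is
$$C(q,q'):=\max_{s\in[0,1]}\psi_{q,q'}(s),\qquad \psi_{q,q'}(s):=-\log\sum_xq(x)^{1-s}q'(x)^s.$$
Our benchmark is the efficiency index for raw signals:
$$w(\mu,\hat\mu):=\min_{\theta\ne\theta'}\ \sup_{\lambda\ge0}\ -\log\sum_x\mu_\theta(x)\left(\frac{\hat\mu_{\theta'}(x)}{\hat\mu_\theta(x)}\right)^{\lambda}.\tag{1}$$
The inner supremum equals $\min\{\mathrm{KL}(\nu,\mu_\theta):\mathrm{KL}(\nu,\hat\mu_{\theta'})\le\mathrm{KL}(\nu,\hat\mu_\theta)\}$ (Boroumand and Guillén i Fàbregas, 2022, Theorem 1). Thus, if the agent learns every state, (1) is FII's index for the finest partition: the rate at which her loss vanishes in the hardest problems. Otherwise it is zero. The correctly specified rate is $w(\mu,\mu)=\min_{\theta\ne\theta'}C(\mu_\theta,\mu_{\theta'})$.

**Remark 1.** The designer knows $\mu$ and, until Section 4, $\hat\mu$. He does not observe the state, and his choice of rule does not lead the agent to question her model. We exclude FII's non-Bayesian biases, because likelihood ratios for raw signals do not determine how an agent interprets a pooled message. ▲

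## 3 Optimal Reports

### 3.1 A Single Report

Suppose first that the agent receives one report on all $T$ signals.

**Definition 1.** For a non-degenerate partition $S$, the ***single-report index*** is
$$w^{\rm one}(\mu,\hat\mu,S):=\min_{\theta\in\Theta,\ \theta'\notin S(\theta)}\ \min\big\{C(\mu_\theta,\mu_{\theta'}),\ \mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)\big\}.$$
We omit $S$ when it is the finest partition, which gives the smallest value.

**Theorem 1.** *Fix signal structures $\mu$ and $\hat\mu$.*

1. *There are coarsenings $G^T:X^T\to\Theta$ such that, for every decision problem $A$ with $S_A$ non-degenerate,*
$$L(G^T,\hat\mu,A)\le e^{-Tw^{\rm one}(\mu,\hat\mu,S_A)+o(T)}.$$
2. *For every non-degenerate partition $S$, there is a decision problem $A$ with $S_A=S$ such that*
$$\inf_GL(G,\hat\mu,A)=e^{-Tw^{\rm one}(\mu,\hat\mu,S)+o(T)},$$
*where the infimum is over all reports on $T$ signals. If $w^{\rm one}(\mu,\hat\mu,S)=0$, the infimum is bounded away from zero uniformly in $T$.*

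The coarsening announces the maximum likelihood state under the true model, with one exception. If the empirical distribution is close to some $\hat\mu_{\theta'}$, it announces $\theta'$. The agent believes that the exception almost always applies, so she trusts the announcement.

Part 2 shows that the cost of this exception is unavoidable. To find the message "$\theta$" convincing, the agent must think it unlikely in state $\theta'$. The designer must therefore withhold it on most samples typical of $\hat\mu_{\theta'}$. In state $\theta$, these samples have probability about $e^{-T\,\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)}$.

The errors $\mathrm{KL}(\hat\mu_\theta,\mu_\theta)$ within each state do not enter the index. Moreover, since $\mathrm{KL}(\mu_{\theta'},\mu_\theta)>C(\mu_\theta,\mu_{\theta'})$, a single report restores the correctly specified rate for every $\hat\mu$ near $\mu$. With raw signals and two states, that rate is attained only by biases that raise all likelihood ratios to a common power (FII, 2021, Proposition 3).

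### 3.2 Periodic Reports

Now suppose the designer applies a fixed report $G$ independently to consecutive blocks of $k$ signals. The agent sees i.i.d. messages with true distributions $G\mu:=(G_{\mu_\theta})_\theta$ and perceived distributions $G\hat\mu$. Formula (1) applies to these, so the best efficiency per signal is
$$w_k(\mu,\hat\mu):=\frac1k\sup_Gw(G\mu,G\hat\mu).$$
FII's coarsening example has $k=1$. We call $w^{\rm per}(\mu,\hat\mu):=\sup_kw_k(\mu,\hat\mu)$ the ***periodic index***.

This problem is harder because the agent must weigh conflicting messages. The strength of her reaction to each message now matters, as well as its direction. The designer can adjust that strength by sending the same message after several kinds of samples.

**Definition 2.** A ***pool*** is a nonempty finite set $\pi\subset\Delta(X)\times[0,\infty)$. Its rate under a full-support distribution $q$ is
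$$K_\pi(q):=\min_{(\nu,t)\in\pi}\big[t+\mathrm{KL}(\nu,q)\big].$$
For nonnegative weights $\lambda=(\lambda_{\theta\theta'})_{\theta\ne\theta'}$, its value is
$$\Phi_\lambda(\pi):=\min_{\theta\ne\theta'}\Big\{K_\pi(\mu_\theta)+\lambda_{\theta\theta'}\big[K_\pi(\hat\mu_{\theta'})-K_\pi(\hat\mu_\theta)\big]\Big\}.\tag{2}$$

A pool represents a message that is sent with probability about $e^{-kt}$ when the block has empirical distribution $\nu$, for each $(\nu,t)\in\pi$. The message then has probability about $e^{-kK_\pi(q)}$ under $q$. In (2), the first term measures how rare the message is in state $\theta$. The bracket measures how strongly the agent reads it as favoring $\theta$ over $\theta'$.

**Theorem 2.** *For any signal structures $\mu$ and $\hat\mu$,*
$$w^{\rm per}(\mu,\hat\mu)=\lim_{k\to\infty}w_k(\mu,\hat\mu)=\sup_{\lambda\ge0}\ \inf_{\nu\in\Delta(X)}\ \sup_{\pi\ni(\nu,0)}\Phi_\lambda(\pi).\tag{3}$$
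*The last supremum can be restricted to pools with at most $n+1$ elements.*

Every empirical distribution $\nu$ must lead to some message, which explains the infimum. The designer may attach up to $n$ other kinds of samples to that message. We call these *decoys*. Without decoys, (3) reduces to FII's index.

### 3.3 Properties of the Indices

**Proposition 1.** *For any signal structures $\mu$ and $\hat\mu$:*

1. $w(\mu,\hat\mu)\le w^{\rm per}(\mu,\hat\mu)\le w^{\rm one}(\mu,\hat\mu)\le w(\mu,\mu)$.
2. *$w^{\rm per}(\mu,\hat\mu)>0$ if and only if $\hat\mu_{\theta'}\ne\mu_\theta$ for all $\theta\ne\theta'$.*
3. *For all $\theta\ne\theta'$,*
$$w^{\rm per}(\mu,\hat\mu)\le C(\hat\mu_\theta,\hat\mu_{\theta'})+\max_x\log\frac{\hat\mu_\theta(x)}{\mu_\theta(x)}.$$

By part 2, periodic reports cure mislearning for generic biases, even if the agent reads good news as bad. Part 3 describes a limit that a single report does not face. If the agent is right about state $\theta$, her rate cannot exceed the rate at which she herself expects to distinguish $\theta$ from any other state.

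**Large biases can be easier to remove than small ones.** The next result applies when every perceived distribution is farther from each true distribution than the true distributions are from one another.

**Proposition 2.** *Fix a signal structure $\mu$, and let $R:=\max_{\theta,\theta'}\mathrm{KL}(\mu_{\theta'},\mu_\theta)$.*

1. *If a signal structure $\hat\mu$ satisfies $\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)>R$ for all $\theta,\theta'$, including $\theta=\theta'$, then $w^{\rm per}(\mu,\hat\mu)=w(\mu,\mu)$.*
2. *Every neighborhood of $\mu$ contains a nonempty open set of $\hat\mu$ with $w^{\rm per}(\mu,\hat\mu)<w^{\rm one}(\mu,\hat\mu)=w(\mu,\mu)$.*

A badly mistaken agent expects samples that almost never occur. Using these as decoys, the designer can make her perceived log-likelihood ratios proportional to suitably truncated true ones. A nearly correct agent expects samples that do occur, so the decoys that influence her are costly.

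**Overconfidence:** In the illustrative example, $R\approx0.0811$. For the severe agent, the smallest $\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)$ is about $0.0915$, so Proposition 2(1) applies. The moderate agent has $w^{\rm one}=0$. The mild agent is right about the high state, and her raw index already attains the bound in Proposition 1(3).

**The irreducible cost of a small bias.** With two states, (3) can be solved to first order. Write $\theta'$ for the state other than $\theta$, and let $C:=w(\mu,\mu)$. Let $s_\theta\in(0,1)$ maximize $\psi_{\mu_\theta,\mu_{\theta'}}$. The balls $B_\theta:=\{\nu:\mathrm{KL}(\nu,\mu_\theta)\le C\}$ meet at the single point $\nu^*\propto\mu_\theta^{1-s_\theta}\mu_{\theta'}^{s_\theta}$. Describe the bias by the vectors $\delta_\theta:=\log(\hat\mu_\theta/\mu_\theta)\in\mathbb R^X$, and let $\varepsilon:=\max_{\theta,x}|\delta_\theta(x)|$.

**Proposition 3.** *Fix $\mu$ with $n=2$. As $\varepsilon\to0$,*
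$$w(\mu,\hat\mu)=C-\max_\theta s_\theta\big(\nu^*\cdot\delta_{\theta'}-\nu^*\cdot\delta_\theta\big)^++o(\varepsilon),$$
$$w^{\rm per}(\mu,\hat\mu)=C-\max_\theta s_\theta\Big(\nu^*\cdot\delta_{\theta'}-\max_{\nu\in B_\theta}\nu\cdot\delta_\theta\Big)^++o(\varepsilon).$$

The first line is a standard sensitivity calculation, included for comparison. The second shows what periodic reports add. The designer replaces the agent's error at the borderline distribution $\nu^*$ by her most helpful error anywhere in $B_\theta$.

**Overconfidence:** Let the perceived success probabilities be $(0.4+b_0,\ 0.6+b_1)$, with $b_0,b_1\ge0$ small. The high state's ball is approximately $[0.5,\,0.697]$. To first order, the efficiency loss is $\frac5{24}(b_0+b_1)$ with raw signals and approximately $\frac5{24}(b_0-0.97\,b_1)^+$ with periodic reports. The two errors reinforce each other under raw signals, but optimal reports make them offset.

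## 4 Extension: Public Reports

Suppose one report must serve an ***audience***, defined as a nonempty compact set $\hat M$ of signal structures. Equivalently, the designer knows only that $\hat\mu\in\hat M$. A sample that one member considers typical of $\theta$ may be typical of $\theta'$ for another, so the exceptions in Theorem 1 can conflict.

**Definition 3.** A ***$\theta$-chain*** of length $N\ge1$ is a sequence $v_0,\dots,v_N\in\Delta(X)$ in which each pair $(v_{j-1},v_j)$ belongs to
$$\mathcal R_\theta:=\{(\hat\mu_{\theta'},\hat\mu_\theta):\hat\mu\in\hat M,\ \theta'\ne\theta\}.$$
It is a ***cycle*** if $v_0=v_N$. The audience has ***bounded chains*** if, for every $\theta$, the lengths of $\theta$-chains are bounded.

**Theorem 3.** *Fix a signal structure $\mu$ and an audience $\hat M$.*

1. *If $\hat M$ has bounded chains, there are reports $G^T$ on $T$ signals with at most $n+1$ messages such that, for every decision problem $A$,*
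$$\sup_{\hat\mu\in\hat M}L(G^T,\hat\mu,A)\le\exp\Big(-T\min_{\hat\mu\in\hat M}w^{\rm one}(\mu,\hat\mu)+o(T)\Big).$$
2. *Otherwise, there are a decision problem $A$ and a constant $c>0$ such that $\sup_{\hat\mu\in\hat M}L(G,\hat\mu,A)\ge c/T$ for every $T$ and every report $G$ on $T$ signals. If there is a cycle, $c/T$ can be replaced by $c$.*

By Theorem 1, the worst-case rate in part 1 could not be improved even with private reports. So the requirement that the report be public either leaves this rate unchanged or reduces it to zero.

To see why, note that a message convinces everyone of $\theta$ only if its probability rises by a large factor at every step of a $\theta$-chain. With bounded chains, the designer can arrange this by sometimes staying silent on samples that are objectively rare. With arbitrarily long chains, $T$ signals cannot support the required total increase.

**Example 1.** A finite audience has bounded chains exactly when it has no cycle, which is the generic case. In the illustrative example, any audience that agrees that success is good news also has bounded chains: by compactness, the success probability moves by at least a fixed amount in one direction at each step.

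By contrast, take three agents with perceived probabilities $(0.1,0.2)$, $(0.2,0.3)$, and $(0.3,0.1)$. Any two can learn the state exponentially fast from a public report, but no sequence of public reports makes all three learn. ▲

## 5 Concluding Remarks

A bias's cost under raw signals can be a poor guide to the cost that remains under optimal reporting. For a single report, what matters is whether the agent's picture of one state resembles the truth in another. For periodic reports, being nearly right can itself be an obstacle.

The same tools can be used against the agent. Suppose no perceived distribution equals any true one, and fix any map $f:\Theta\to\Theta$. Modify the coarsening in Theorem 1 by keeping the exceptions and otherwise announcing $f$ of the maximum likelihood state. The agent still trusts the announcement, so in state $\theta$ her belief converges in probability to a point mass on $f(\theta)$.

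Several questions remain open. We have not characterized $w_k$ for a given block length, or the best rate for every individual decision problem. Nor have we considered streams of reports that depend on all past signals and must perform well at every date.

## A Proofs

### A.1 Preliminaries

A *type* is an empirical distribution of $T$ signals. There are at most $(T+1)^{|X|}$ types. Under a full-support $q$, sequences of the same type are equally likely, and the realized type $\nu_T$ satisfies
$$(T+1)^{-|X|}e^{-T\,\mathrm{KL}(\nu,q)}\le\mathbb P_q[\nu_T=\nu]\le e^{-T\,\mathrm{KL}(\nu,q)}\tag{4}$$
for every type $\nu$ (Cover and Thomas, 2006, Section 11.1). Every distribution is within $1/T$ of a type in the sup norm, and $\mathrm{KL}(\cdot,q)$ is uniformly continuous.

For distinct full-support $q,q'$, the function $\psi_{q,q'}$ is strictly concave and vanishes at $0$ and $1$. Let $s\in(0,1)$ be its maximizer, and let $\nu^*\propto q^{1-s}q'^s$. Direct calculation gives
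$$(1-s)\mathrm{KL}(\nu,q)+s\,\mathrm{KL}(\nu,q')=C(q,q')+\mathrm{KL}(\nu,\nu^*)\quad\text{for all }\nu.\tag{5}$$
The first-order condition for $s$ gives $\mathrm{KL}(\nu^*,q)=\mathrm{KL}(\nu^*,q')=C(q,q')$.

Let $\underline p:=\min_\theta p_0(\theta)$ and $\eta:=\underline p/4$. For a non-degenerate partition $S$, the *betting problem* $A(S)$ contains the indicator of each cell and a safe act that always pays $1-\eta$. Then $S_{A(S)}=S$. Any act other than the correct bet loses at least $\eta$. Betting on a cell is optimal only if that cell has posterior probability at least $1-\eta$.

### A.2 Proof of Theorem 1

*Part 1.* Let $G^T$ announce $\theta$ if $\|\nu_T-\hat\mu_\theta\|_\infty\le T^{-1/3}$. If no state qualifies, let it announce a minimizer of $\theta\mapsto\mathrm{KL}(\nu_T,\mu_\theta)$. Break ties in a fixed order.

For large $T$, the $n$ neighborhoods are disjoint, and Chebyshev's inequality gives $G^T_{\hat\mu_\theta}(\theta)\to1$ for each $\theta$. Hence the posterior after message $\theta$ converges to the point mass on $\theta$. Since $A$ is finite, for large $T$ the agent responds to each message with an act that is ex-post optimal in the announced state. In state $\theta$, she therefore loses only after messages $\theta'\notin S_A(\theta)$.

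Suppose type $\nu$ leads to message $\theta'\ne\theta$. If $\nu$ is within $T^{-1/3}$ of $\hat\mu_{\theta'}$, then $\mathrm{KL}(\nu,\mu_\theta)\ge\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)-o(1)$. Otherwise $\mathrm{KL}(\nu,\mu_\theta)\ge\mathrm{KL}(\nu,\mu_{\theta'})$, so $\mathrm{KL}(\nu,\mu_\theta)\ge C(\mu_\theta,\mu_{\theta'})$ by (5). Summing (4) over types yields
$$G^T_{\mu_\theta}(\theta')\le\exp\big(-T\min\{C(\mu_\theta,\mu_{\theta'}),\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)\}+o(T)\big),\tag{6}$$
which proves part 1.

*Part 2.* Take $A=A(S)$, any report $G$, and states $\theta$ and $\theta'\notin S(\theta)$. Let $f(x^T)$ be the probability that the agent does not bet on $S(\theta)$ when the sample is $x^T$. Then
$$L(G,\hat\mu,A)\ge\underline p\,\eta\,\big(\mathbb E_{\mu_\theta}[f]+\mathbb E_{\mu_{\theta'}}[1-f]\big).\tag{7}$$
We bound the term in parentheses in two ways.

First, for any type $\nu$, it is at least $\min\{\mathbb P_{\mu_\theta}[\nu_T=\nu],\mathbb P_{\mu_{\theta'}}[\nu_T=\nu]\}$. Take types converging to the point $\nu^*$ in (5). By (4), the term is at least $e^{-TC(\mu_\theta,\mu_{\theta'})-o(T)}$.

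Second, any message $y$ after which the agent may bet on $S(\theta)$ satisfies
$$p_0(\theta')G_{\hat\mu_{\theta'}}(y)\le\eta\sum_{\theta''}p_0(\theta'')G_{\hat\mu_{\theta''}}(y).$$
Summing over these messages gives $\mathbb E_{\hat\mu_{\theta'}}[f]\ge3/4$. Let $d=\mathrm{KL}(\hat\mu_{\theta'},\mu_\theta)$ and $\sigma^2$ be the mean and variance of $\log(\hat\mu_{\theta'}/\mu_\theta)$ under $\hat\mu_{\theta'}$. By Chebyshev's inequality, the event
$$E:=\Big\{\sum_t\log\frac{\hat\mu_{\theta'}(x_t)}{\mu_\theta(x_t)}\le Td+2\sigma\sqrt T\Big\}$$
has probability at least $3/4$ under $\hat\mu_{\theta'}$. Thus
$$\mathbb E_{\mu_\theta}[f]\ge e^{-Td-2\sigma\sqrt T}\,\mathbb E_{\hat\mu_{\theta'}}[f\mathbf 1_E]\ge\tfrac12e^{-Td-2\sigma\sqrt T}.$$

Both bounds are uniform in $G$. With (7) and part 1, they give the stated rate. If the index is zero, then $\hat\mu_{\theta'}=\mu_\theta$ for some such pair. In that case $d=\sigma=0$, and the loss is at least $\underline p\,\eta/2$. □

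### A.3 Proof of Theorem 2

Define
$$F(\lambda):=\inf_\nu\sup_{\pi\ni(\nu,0)}\Phi_\lambda(\pi),\qquad Z_{\theta\theta'}(G,\lambda):=\sum_yG_{\mu_\theta}(y)\left(\frac{G_{\hat\mu_{\theta'}}(y)}{G_{\hat\mu_\theta}(y)}\right)^{\lambda_{\theta\theta'}}.$$
Below, $q$ ranges over the true and perceived distributions. For fixed $\lambda$, the value $\Phi_\lambda(\pi)$ is a Lipschitz function of the numbers $K_\pi(q)$.

Given a report $G$ on $T$ signals, let $g(y\mid\nu)$ be the average of $G(y\mid x^T)$ over sequences of type $\nu$. Associate with $y$ the pool
$$\pi_G(y):=\big\{\big(\nu,-\tfrac1T\log g(y\mid\nu)\big):g(y\mid\nu)>0\big\}.$$
Since $G_q(y)=\sum_\nu\mathbb P_q[\nu_T=\nu]\,g(y\mid\nu)$, (4) implies
$$\Big|K_{\pi_G(y)}(q)+\frac1T\log G_q(y)\Big|\le\frac{|X|\log(T+1)}T.\tag{8}$$

**Lemma 1.** *If a report $G$ on $k$ signals satisfies $Z_{\theta\theta'}(G,\lambda)\le e^{-kr}$ for all $\theta\ne\theta'$, then $F(\lambda)\ge r$.*

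*Proof.* Apply $G$ to $m$ blocks. Let $H$ be the report on $T=mk$ signals that reveals the vector $z$ of message counts. By the multinomial theorem,
$$Z_{\theta\theta'}(H,\lambda)=Z_{\theta\theta'}(G,\lambda)^m\le e^{-Tr}.$$
Each summand of $Z_{\theta\theta'}(H,\lambda)$ obeys the same bound. By (8), $\Phi_\lambda(\pi_H(z))\ge r-o(1)$ as $m\to\infty$, uniformly in $z$.

Fix $\nu\in\Delta(X)$ and types $\nu^m\to\nu$. There are at most $(m+1)^{|Y|}$ count vectors, so some $z$ has probability at least $(m+1)^{-|Y|}$ conditional on type $\nu^m$. Its pool contains $(\nu^m,t_m)$ with $t_m\to0$. Adding $(\nu,0)$ to this pool changes each rate by at most $t_m+|\mathrm{KL}(\nu^m,q)-\mathrm{KL}(\nu,q)|$, which vanishes. Hence $\sup_{\pi\ni(\nu,0)}\Phi_\lambda(\pi)\ge r$. □

**Lemma 2.** *If $F(\lambda)>r$, then for all large $k$ some report $G$ on $k$ signals satisfies $Z_{\theta\theta'}(G,\lambda)\le e^{-kr}$ for all $\theta\ne\theta'$.*

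*Proof.* Fix $r'\in(r,F(\lambda))$. The messages will be the types of length $k$. For each type $y$, choose a pool $\pi_y\ni(y,0)$ with value at least $r'$. Round each distribution in $\pi_y$ to a nearest type. The rounded pool, still denoted $\pi_y$, contains $(y,0)$ and has value at least $r'-o(1)$, uniformly in $y$.

For each type $\nu$, let $u(y,\nu):=\max\{e^{-kt}:(\nu,t)\in\pi_y\}$, or zero if this set is empty. Let $U(\nu):=\sum_yu(y,\nu)$. Since $u(\nu,\nu)=1$, we have $1\le U(\nu)\le(k+1)^{|X|}$.

After a block of type $\nu$, let $G$ send $y$ with probability $u(y,\nu)/U(\nu)$. The rates of $\pi_G(y)$ and $\pi_y$ then differ by at most $|X|\log(k+1)/k$. By (8), every summand of $Z_{\theta\theta'}(G,\lambda)$ is at most $e^{-k(r'-o(1))}$, uniformly in $y$. There are at most $(k+1)^{|X|}$ summands, so the claim follows. □

Each pair of states has its own weight, so $w(G\mu,G\hat\mu)=\sup_\lambda\min_{\theta\ne\theta'}[-\log Z_{\theta\theta'}(G,\lambda)]$. Lemmas 1 and 2 therefore give
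$$\sup_kw_k\le\sup_\lambda F(\lambda)\le\liminf_kw_k,$$
which proves (3).

Finally, in any pool containing $(\nu,0)$, keep only that element and one minimizer for each $K_\pi(\hat\mu_\theta)$. This preserves the perceived rates and weakly raises the true rates. Hence $n+1$ elements suffice. □

### A.4 Proof of Proposition 1

*Part 1.* The identity report gives the first inequality, and the last is immediate. For the middle one, suppose a report $G$ on $k$ signals satisfies $Z_{\theta\theta'}(G,\lambda)\le e^{-kr}$ for all $\theta\ne\theta'$. The list of messages from $m$ blocks is a report on $T=mk$ signals.

Consider the betting problem for the finest partition. There is $b>0$ such that the agent bets on $\theta$ whenever her perceived likelihood ratio of $\theta'$ to $\theta$ is below $b$ for all $\theta'\ne\theta$. By Markov's inequality, this fails in state $\theta$ with probability at most $\sum_{\theta'\ne\theta}b^{-\lambda_{\theta\theta'}}e^{-Tr}$. The proof of Theorem 1(2) then gives $r\le w^{\rm one}(\mu,\hat\mu)$.

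*Part 2.* The stated condition is equivalent to $w^{\rm one}(\mu,\hat\mu)>0$, so it is necessary by part 1. If it holds, take the coarsening $G^k$ from Theorem 1. As a function of $\lambda_{\theta\theta'}$, the quantity $-\log Z_{\theta\theta'}(G^k,\lambda)$ vanishes at zero, where its derivative is
$$\sum_yG^k_{\mu_\theta}(y)\log\frac{G^k_{\hat\mu_\theta}(y)}{G^k_{\hat\mu_{\theta'}}(y)}.$$
The terms with $y\ne\theta$ vanish as $k\to\infty$, because their probabilities decay exponentially by (6) and the logarithms are $O(k)$. The term with $y=\theta$ tends to infinity. Thus $w(G^k\mu,G^k\hat\mu)>0$ for large $k$.

*Part 3.* Let $\beta_\theta:=\max_x\log(\hat\mu_\theta(x)/\mu_\theta(x))$ and $l:=\lambda_{\theta\theta'}$. For any report on $k$ signals, $G_{\mu_\theta}\ge e^{-k\beta_\theta}G_{\hat\mu_\theta}$. Therefore
$$Z_{\theta\theta'}(G,\lambda)\ge e^{-k\beta_\theta}\sum_yG_{\hat\mu_\theta}(y)^{1-l}G_{\hat\mu_{\theta'}}(y)^l.$$
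For $l\le1$, Hölder's inequality bounds the sum below by $\big(\sum_x\hat\mu_\theta(x)^{1-l}\hat\mu_{\theta'}(x)^l\big)^k$. For $l>1$, Jensen's inequality bounds it below by one. By Lemma 2,
$$F(\lambda)\le\beta_\theta+\psi_{\hat\mu_\theta,\hat\mu_{\theta'}}\big(\min\{\lambda_{\theta\theta'},1\}\big).\tag{9}$$
Taking the supremum over $\lambda$ proves the claim. □

### A.5 Proof of Proposition 2

*Part 1.* Let $\varphi_\theta(\nu):=\min\{\mathrm{KL}(\nu,\mu_\theta),R\}$, and let $s_{\theta\theta'}$ maximize $\psi_{\mu_\theta,\mu_{\theta'}}$. We claim that
$$(1-s_{\theta\theta'})\varphi_\theta(\nu)+s_{\theta\theta'}\varphi_{\theta'}(\nu)\ge C(\mu_\theta,\mu_{\theta'})\quad\text{for all }\nu.\tag{10}$$
If neither divergence is truncated, this follows from (5). Evaluating (5) at $\mu_\theta$ and $\mu_{\theta'}$ shows that both $s_{\theta\theta'}R$ and $(1-s_{\theta\theta'})R$ are at least $C(\mu_\theta,\mu_{\theta'})$. This covers the other cases.

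Choose $\Lambda$ so large that:

- (a) $\mathrm{KL}(\hat\mu_{\theta'},\hat\mu_\theta)\ge R/\Lambda$ for all $\theta\ne\theta'$.
- (b) If $\mathrm{KL}(\nu,\hat\mu_\theta)<R/\Lambda$ for some $\theta$, then $\varphi_{\theta'}(\nu)=R$ for all $\theta'$.

Property (b) holds for large $\Lambda$ by the hypothesis, Pinsker's inequality, and continuity. Set $\lambda_{\theta\theta'}:=\Lambda s_{\theta\theta'}$. Given $\nu$, define
$$t_\theta:=\frac{\varphi_\theta(\nu)-\min_{\theta'}\varphi_{\theta'}(\nu)}\Lambda\in[0,R/\Lambda],\qquad\pi:=\{(\nu,0)\}\cup\{(\hat\mu_\theta,t_\theta):\theta\in\Theta\}.$$
By (b), $\mathrm{KL}(\nu,\hat\mu_\theta)\ge t_\theta$. Together with (a), this gives $K_\pi(\hat\mu_\theta)=t_\theta$. The hypothesis gives $K_\pi(\mu_\theta)\ge\varphi_\theta(\nu)$. Each term in (2) is thus at least the left side of (10). Hence $F(\lambda)\ge w(\mu,\mu)$, and Theorem 2 and Proposition 1(1) complete the proof.

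*Part 2.* By (5), $\mathrm{KL}(\mu_{\theta'},\mu_\theta)>C(\mu_\theta,\mu_{\theta'})$ for all $\theta\neq\theta'$. So $w^{\rm one}(\mu,\hat\mu)=w(\mu,\mu)$ for all $\hat\mu$ near $\mu$.

Take a pair with $C(\mu_\theta,\mu_{\theta'})=w(\mu,\mu)$. For small $\gamma>0$, let $\hat\mu_{\theta'}:=(1-\gamma)\mu_{\theta'}+\gamma\mu_\theta$, and let all other perceptions be correct. By concavity, for all $s\in[0,1]$,
$$\sum_x\hat\mu_\theta(x)^{1-s}\hat\mu_{\theta'}(x)^s\ge(1-\gamma)e^{-w(\mu,\mu)}+\gamma>e^{-w(\mu,\mu)}.$$
The bound in Proposition 1(3) is therefore strictly below $w(\mu,\mu)$. By continuity, it remains so in a neighborhood of $\hat\mu$. □

### A.6 Proof of Proposition 3

Write $\lambda_\theta:=\lambda_{\theta\theta'}$ and $D_\theta:=\max_{\nu\in B_\theta}\nu\cdot\delta_\theta$. Call the term of (2) indexed by $(\theta,\theta')$ the $\theta$-term. Note that $\mathrm{KL}(\nu,\hat\mu_\theta)=\mathrm{KL}(\nu,\mu_\theta)-\nu\cdot\delta_\theta$.

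*Lower bound.* Set $\lambda_\theta=s_\theta$ for both states, and fix $\gamma\in(0,1)$. By (5), the $\theta$-term of the singleton pool $\{(\nu,0)\}$ is
$$C+\mathrm{KL}(\nu,\nu^*)-s_\theta\,\nu\cdot(\delta_{\theta'}-\delta_\theta).\tag{11}$$
If $\mathrm{KL}(\nu,\nu^*)\ge2\varepsilon$, this pool has value at least $C$. The remaining $\nu$ converge uniformly to $\nu^*$ as $\varepsilon\to0$.

Fix one such $\nu$, and label the states so that $\nu\cdot\delta_{\theta'}\ge\nu\cdot\delta_\theta$. Both $a:=\mathrm{KL}(\nu,\mu_\theta)$ and $b:=\mathrm{KL}(\nu,\mu_{\theta'})$ equal $C+o(1)$. Let $\nu''\in B_\theta$ attain $D_\theta$, and set
$$\nu':=(1-\gamma)\nu''+\gamma\mu_\theta,\qquad u:=\min\{\nu\cdot\delta_{\theta'},\ \nu'\cdot\delta_\theta\}.$$
We claim that, for small $\varepsilon$, some pool $\pi\ni(\nu,0)$ satisfies
$$\Phi_\lambda(\pi)\ge C-s_\theta(\nu\cdot\delta_{\theta'}-u).\tag{12}$$
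If $u\le\nu\cdot\delta_\theta$, the singleton pool works by (11). Otherwise, add the decoy $(\nu',t)$ with
$$t:=a-\mathrm{KL}(\nu',\mu_\theta)+\nu'\cdot\delta_\theta-u.$$
Convexity gives $\mathrm{KL}(\nu',\mu_\theta)\le(1-\gamma)C$, so $t\ge0$ for small $\varepsilon$. By construction, $K_\pi(\mu_\theta)=a$ and $K_\pi(\hat\mu_\theta)=a-u$.

The function $\mathrm{KL}(\cdot,\mu_{\theta'})-\mathrm{KL}(\cdot,\mu_\theta)$ is linear, and it is nonnegative on $B_\theta$ by (5). Hence, for small $\varepsilon$,
$$t+\mathrm{KL}(\nu',\mu_{\theta'})\ge a+\gamma\,\mathrm{KL}(\mu_\theta,\mu_{\theta'})\ge b+2\varepsilon.$$
It follows that $K_\pi(\mu_{\theta'})=b$ and $K_\pi(\hat\mu_{\theta'})=b-\nu\cdot\delta_{\theta'}$. By (5), the $\theta$-term is at least the right side of (12), and the $\theta'$-term is at least $C$. This proves (12).

Finally,
$$\nu\cdot\delta_{\theta'}-u=(\nu\cdot\delta_{\theta'}-\nu'\cdot\delta_\theta)^+\le(\nu^*\cdot\delta_{\theta'}-D_\theta)^++2\gamma\varepsilon+o(\varepsilon),$$
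uniformly over the $\nu$ under consideration. Since $\gamma$ is arbitrary, the lower bound on $w^{\rm per}$ follows.

*Upper bound.* Choose $\lambda$ with $F(\lambda)\ge w^{\rm per}-\varepsilon^2\ge C-O(\varepsilon)$. The function $\psi_{\hat\mu_\theta,\hat\mu_{\theta'}}$ converges uniformly on $[0,1]$ to $\psi_{\mu_\theta,\mu_{\theta'}}$, whose unique maximizer is $s_\theta$. So (9) forces $\lambda_\theta\to s_\theta\in(0,1)$ for both states.

Take either state $\theta$ and any pool $\pi\ni(\nu^*,0)$. Then $K_\pi(\mu_\theta)\le C$ and $K_\pi(\hat\mu_{\theta'})\le C-\nu^*\cdot\delta_{\theta'}$. Let $(\nu',t)$ attain $K_\pi(\hat\mu_\theta)$. Since $K_\pi(\hat\mu_\theta)\le C+\varepsilon$, we have $\mathrm{KL}(\nu',\mu_\theta)\le C+2\varepsilon$. Mixing $\nu'$ with weight $2\varepsilon/(C+2\varepsilon)$ on $\mu_\theta$ gives a point of $B_\theta$. Thus $\nu'\cdot\delta_\theta\le D_\theta+O(\varepsilon^2)$, and
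$$K_\pi(\hat\mu_\theta)=t+\mathrm{KL}(\nu',\mu_\theta)-\nu'\cdot\delta_\theta\ge K_\pi(\mu_\theta)-D_\theta-O(\varepsilon^2).$$
Because $\lambda_\theta\le1$ for small $\varepsilon$, the $\theta$-term is at most
$$C-\lambda_\theta(\nu^*\cdot\delta_{\theta'}-D_\theta)+O(\varepsilon^2).$$
Together with $\lambda_\theta\to s_\theta$ and $w^{\rm per}\le C$, this gives the upper bound.

*Raw signals.* The identity $-\log\sum_xq(x)e^{h(x)}=\min_\nu[\mathrm{KL}(\nu,q)-\nu\cdot h]$ gives $w(\mu,\hat\mu)=\sup_\lambda\min_\nu\Phi_\lambda(\{(\nu,0)\})$. The lower bound follows from (11). Since this minimum is at most $F(\lambda)$, nearly optimal weights again converge to $(s_\theta)_\theta$ by (9). Evaluating at $\nu=\nu^*$ gives the upper bound. □

### A.7 Proof of Theorem 3

*Part 1.* Let $\bar r:=\min_{\hat\mu\in\hat M}w^{\rm one}(\mu,\hat\mu)$. The claim is trivial if $\bar r=0$, so fix $r\in(0,\bar r)$. The compact balls $B_\theta(r):=\{\nu:\mathrm{KL}(\nu,\mu_\theta)\le r\}$ are pairwise disjoint by (5). Also, $B_\theta(r)$ contains no $\hat\mu_{\theta'}$ with $\hat\mu\in\hat M$ and $\theta'\ne\theta$.

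Choose $N$ so that no chain has length $N$. Let $\mathcal R^\rho_\theta$ be the set of pairs of distributions within sup-distance $\rho$ of the compact set $\mathcal R_\theta$. For small $\rho>0$:

- (a) No $\mathcal R^\rho_\theta$ admits a chain of length $N$. Otherwise, a convergent subsequence as $\rho\to0$ would give such a chain in $\mathcal R_\theta$.
- (b) Every $\hat\mu_{\theta'}$ with $\hat\mu\in\hat M$ and $\theta'\ne\theta$ is more than $\rho$ away from $B_\theta(r)$.

Let $h_\theta(\nu)\in\{0,\dots,N-1\}$ be the greatest length of an $\mathcal R^\rho_\theta$-chain starting at $\nu$, or zero if there is none. Define the report as follows. If $\nu_T\in B_\theta(r)$, announce $\theta$. If $\nu_T$ lies in no ball, announce each $\theta$ with probability $T^{-h_\theta(\nu_T)}/n$, and stay silent with the remaining probability.

Fix $\hat\mu\in\hat M$ and $\theta'\ne\theta$. Let $V$ and $V'$ be the closed $\rho$-balls in $\Delta(X)$ around $\hat\mu_\theta$ and $\hat\mu_{\theta'}$, and let $j:=\max_Vh_\theta$. Since $V'\times V\subset\mathcal R_\theta^\rho$, we have $h_\theta\ge j+1$ on $V'$. By (b), $V$ meets no ball other than $B_\theta(r)$, and $V'$ does not meet $B_\theta(r)$. So message $\theta$ has probability at least $T^{-j}/n$ on $V$ and at most $T^{-j-1}$ on $V'$.

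By Hoeffding's inequality, $\nu_T$ is more than $\rho$ from the sampling distribution with probability at most $\zeta_T:=2|X|e^{-2T\rho^2}$. Hence, for large $T$,
$$\frac{G_{\hat\mu_{\theta'}}(\theta)}{G_{\hat\mu_\theta}(\theta)}\le\frac{n\,(T^{-1}+\zeta_TT^N)}{1-\zeta_T}.\tag{13}$$
The right side does not depend on $\hat\mu$ and tends to zero. By (4), the true probability in state $\theta$ of any message other than $\theta$ is at most $(T+1)^{|X|}e^{-Tr}$.

Now take $r_i\uparrow\bar r$. Choose increasing $T_i$ so that, for the report built from $r_i$, the ratios in (13) are at most $1/i$ whenever $T\ge T_i$. Use that report for $T_i\le T<T_{i+1}$. Posteriors after message $\theta$ then converge to the point mass on $\theta$, uniformly over $\hat M$. For any $A$ and all large $T$, every member responds to message $\theta$ with an act that is optimal in state $\theta$. The claimed bound follows.

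*Part 2.* Suppose $\theta$-chains have unbounded length, and take the betting problem for the finest partition. Betting on $\theta$ after message $y$ is optimal for $\hat\mu$ only if, for all $\theta'\ne\theta$,
$$\frac{G_{\hat\mu_\theta}(y)}{G_{\hat\mu_{\theta'}}(y)}\ge\frac{(1-\eta)\underline p}\eta=4(1-\eta)>e.$$
By compactness, there is $\kappa>0$ such that all perceived signal probabilities are at least $e^{-\kappa}$. Hence $G_v(y)/G_{v'}(y)\le e^{\kappa T}$ for any perceived distributions $v$ and $v'$.

Take a $\theta$-chain of length $N=\lfloor\kappa T\rfloor+1$, and for each link choose a member who generates it. If betting on $\theta$ after $y$ were optimal for all $N$ chosen members, then $G_{v_N}(y)/G_{v_0}(y)>e^N>e^{\kappa T}$, a contradiction. So after every message, at least one of them does not bet on $\theta$. Their losses sum to at least $\underline p\,\eta$, and one loses at least $\underline p\,\eta/(\kappa T+1)$.

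If there is a cycle, use it as the chain. Then $G_{v_N}(y)/G_{v_0}(y)=1$, and the same argument applies with $N$ independent of $T$. □
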